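# Optimal Preconditioning for the Interval Gauss–Seidel Method: Four Rows Suffice, and Fewer Are Hard to Choose

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A step of the interval Gauss–Seidel method narrows one coordinate of a box $\boldsymbol X\subset\mathbb R^n$ by using a preconditioner row to combine the equations
$$0\in F+\boldsymbol A\,(X-M).$$
Kearfott showed that a linear program gives a row whose image has minimal width, provided that $M$ is the midpoint of $\boldsymbol X$ and the numerator of the resulting quotient contains zero. We determine what can be done, in exact arithmetic, without these hypotheses.

For arbitrary data, at most four linear programs, each with $O(n)$ variables and constraints, give rows which together remove every point that any preconditioner row can remove. This covers both contracting and splitting rows. Three rows do not always suffice, and choosing the best $k$ rows is NP-hard for each of $k=1,2,3$.

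We also settle the minimal-width problem for a single contracting row. It is NP-hard, even for interval matrices arbitrarily close to the identity. Nevertheless, if the box contains a solution of the linearized system, then $\lceil3/\sqrt\varepsilon\,\rceil+3$ linear programs give a row within a factor $1+\varepsilon$ of the minimum. For arbitrary rational data, this factor is attained in time polynomial in the input length and $1/\varepsilon$.

AMS Subject Classification: Primary: 65G40; Secondary: 65H10, 90C05, 68Q17

Key Words: interval arithmetic, Gauss–Seidel method, preconditioners, linear programming, NP-hardness

## 1. *Introduction and Motivation.*

Our problem is the following.

*Given an $n$ by $n$ interval matrix $\boldsymbol A$, real vectors $F$ and $M$, and a box $\boldsymbol X$, choose preconditioners so that a Gauss–Seidel step for*
$$F+A\,(X-M)=0,\qquad A\in\boldsymbol A, \tag{1.1}$$
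*discards as much of $\boldsymbol X$ as possible.*

Such systems arise in interval Newton methods [5]. There $F$ is the value of a nonlinear map at $M$, and $\boldsymbol A$ encloses its Jacobian matrices over $\boldsymbol X$.

To treat coordinate $i$, one multiplies (1.1) by a row vector $y$ and solves for $x_i$. The result has the form $m_i-[p,q]/[c,d]$, where both intervals depend on $y$. Kearfott [7] posed the problem
$$\min_{y:\ c=1}\ w\big([p,q]/[c,d]\big), \tag{1.2}$$
where $w$ denotes width. By Theorems 3.5 and 3.6 of [7], a linear program minimizing $q-p$ solves (1.2) if $M$ is the midpoint of $\boldsymbol X$ and the computed row satisfies $0\in[p,q]$.

The general case of (1.2) was left open. Kearfott also suggested combining his row with rows that optimize either endpoint, and proposed splitting rows, for which $0\in[c,d]$. He did not have a common formulation for these strategies.

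Kearfott, Hu and Novoa [9] (see also [8]) develop further criteria, each with its own linear program. Hladík [6] gives linear programs for width and endpoint criteria in parametric systems. Beaumont [2] and Lin and Stadtherr [10] instead apply linear programming directly to the solution set or to a relaxation of it. We know of no earlier determination of the complexity of (1.2), or of the number of rows needed to exhaust all preconditioners.

In this paper, we prove three results.

1. Four instances of one linear program give a step whose result is *contained in* that of every preconditioner. No hypothesis on the data is needed.
2. Finding the best one, two, or three rows is NP-hard, and so is (1.2). Unless P = NP, every exact polynomial-time method for (1.2) therefore needs some restriction, such as Kearfott's.
3. Problem (1.2), when feasible, can be solved to any relative accuracy. If (1.1) has a solution in $\boldsymbol X$, the number of linear programs depends only on the accuracy.

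Several of our tools come from nonconvex optimization. The reduction adapts the method of Pardalos and Vavasis [13] and Matsui [11] for forcing variables to be binary; the added task is to realize it within a Gauss–Seidel quotient. The approximation uses Vavasis's idea of subdividing only a concave direction [15]. It also uses Yarotsky's piecewise linear approximation of the square [16], written with linear inequalities in the manner of [1] and [3]. General approximation schemes for sums of ratios and for low-rank objectives appear in [4] and [12], but their numbers of subproblems grow with the range of the data.

Section 2 contains notation and elementary facts. We present the four-row preconditioner in Section 3 and the single-row preconditioner in Section 4. Section 5 contains the hardness results, Section 6 gives examples, and Section 7 concludes.

## 2. *Notation and Underlying Results.*

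Boldface denotes intervals, boxes and interval matrices. Write $\boldsymbol X=(\boldsymbol x_1,\dots,\boldsymbol x_n)$ and $M=(m_1,\dots,m_n)$, and let $\boldsymbol A_j$ be column $j$ of $\boldsymbol A$. We do not require $M\in\boldsymbol X$. Let $\Sigma$ be the set of solutions of (1.1) in $\boldsymbol X$.

Fix the coordinate $i$. A row $y\in\mathbb R^n$ has numerator and denominator
$$\boldsymbol N(y)=yF+\sum_{j\ne i}(y\boldsymbol A_j)(\boldsymbol x_j-m_j)=[p(y),q(y)],\qquad \boldsymbol D(y)=y\boldsymbol A_i=[c(y),d(y)].$$
The extended quotient and the result of the step are
$$Q(y)=\{t:\ t\boldsymbol D(y)\cap\boldsymbol N(y)\neq\emptyset\},\qquad x_i^\dagger(y)=\boldsymbol x_i\cap\big(m_i-Q(y)\big).$$
Neither changes when $y$ is multiplied by a nonzero scalar.

We say that $y$ *removes* $t$ if $t\notin Q(y)$. We call $y$ a *C-row* (contracting row) if $0\notin\boldsymbol D(y)$. In that case $Q(y)$ is a compact interval, whose width we denote by $W(y)$. Finally, put
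$$\psi_y(t)=p(y)-\max\{t\,c(y),\ t\,d(y)\}.$$
This function is concave in $t$, affine on each side of $t=0$, and positively homogeneous in $y$.

**Lemma 2.1.** *For every row $y$:*

*(i) $y$ removes $t$ if and only if $\psi_y(t)>0$ or $\psi_{-y}(t)>0$.*

*(ii) If $0\in\boldsymbol D(y)$, the removed set is empty or is an interval containing $0$.*

*(iii) If $X\in\Sigma$, then $m_i-x_i\in Q(y)$.*

*Proof of Lemma 2.1.* We have $\boldsymbol N(y)-t\boldsymbol D(y)=[\psi_y(t),-\psi_{-y}(t)]$, which gives (i).

In (ii), nothing is removed if $0\in\boldsymbol N(y)$. Otherwise, choose the sign of $y$ so that $p(y)>0$. Then $\psi_{-y}\le-q(y)<0$, while $\psi_y$ is concave and positive at $0$.

For (iii), multiply (1.1) by $y$. ∎

Call $(y,p,q,c,d)$ *admissible* if $\boldsymbol N(y)\subseteq[p,q]$ and $\boldsymbol D(y)\subseteq[c,d]$. The following linearization is essentially that of [7].

**Lemma 2.2.** *Admissibility can be expressed by $O(n)$ linear inequalities with $O(n)$ auxiliary variables.*

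*Proof of Lemma 2.2.* Introduce a row $a$ with $a\ge y$ and $a\ge-y$. Let $c_j$ and $d_j$ denote $y\operatorname{mid}\boldsymbol A_j\mp a\operatorname{rad}\boldsymbol A_j$. Then $y\boldsymbol A_j\subseteq[c_j,d_j]$, with equality when $a=|y|$.

For $j\ne i$, require $p_j\le gz\le q_j$ for both $g\in\{c_j,d_j\}$ and both endpoints $z$ of $\boldsymbol x_j-m_j$. Also require
$$c\le c_i,\qquad d\ge d_i,\qquad p\le yF+\sum_{j\ne i}p_j,\qquad q\ge yF+\sum_{j\ne i}q_j .$$
These inequalities imply admissibility. Conversely, an admissible tuple satisfies them with $a=|y|$ and with $[p_j,q_j]$ the exact products. ∎

**Lemma 2.3.** *(i) Let $\rho=\max\{p,-q,0\}$. The interval $[p,q]/[1,d]$ has width $q-p+\rho(1-1/d)$. The least modulus of its elements is $\rho/d$, and the greatest is $\max\{q,-p\}\le q-p+\rho$.*

*(ii) If $R\ge0$ and $0\le\delta<1$, then*
$$w\left(\frac{[h-R,\,h+R]}{[1-\delta,\,1+\delta]}\right)=\frac{2\big(R+\delta\max\{|h|,R\}\big)}{1-\delta^2}.$$

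*Proof of Lemma 2.3.* For $c>0$, the quotient $[p,q]/[c,d]$ is $[p/d,q/c]$ if $p>0$, is $[p/c,q/d]$ if $q<0$, and is $[p/c,q/c]$ otherwise. Both parts follow by substitution. ∎

In particular, every C-row satisfies
$$W(y)\ \ge\ w(\boldsymbol N(y))\big/\min\{|c(y)|,|d(y)|\}. \tag{2.1}$$

## 3. *The Four-Row Preconditioner.*

Normalizing the denominator commits us to one type of row in advance. We instead normalize $\psi_y$ at a point to be removed. For real $u$ and $v$, let LP$(u,v)$ be the following linear program:

$$\begin{aligned}
&\text{maximize }\theta\text{ over admissible }(y,p,q,c,d)\text{ and }\theta\le1,\\
&\text{subject to}\quad p-uc\ge1,\quad p-ud\ge1,\quad p-vc\ge\theta,\quad p-vd\ge\theta .
\end{aligned}$$

Its objective is bounded above, so it has a solution whenever it is feasible.

**Algorithm 3.1.**

1. Intersect $m_i-\boldsymbol x_i$ with $(-\infty,0]$ and with $[0,\infty)$.
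2. For each nonempty piece, with endpoints $u$ and $v$, solve LP$(u,v)$ and LP$(v,u)$.
3. Keep the row $y$ from each feasible program.
4. Return the intersection $x_i^*$ of $\boldsymbol x_i$ with the corresponding sets $x_i^\dagger(y)$.

**Theorem 3.2.** *For all $\boldsymbol A$, $F$, $M$ and $\boldsymbol X$, the at most four rows of Algorithm 3.1 give*
$$x_i^*=\bigcap_{y\in\mathbb R^n}x_i^\dagger(y).$$

*Proof of Theorem 3.2.* Suppose that some row $y'$ removes $t\in m_i-\boldsymbol x_i$. We must show that a computed row also removes $t$. Choose the sign of $y'$ so that $\psi_{y'}(t)>0$.

The function $\psi_{y'}$ is affine on a piece containing $t$, so it is positive at an endpoint $u$ of that piece. Let $v$ be the other endpoint, and write $t=(1-s)u+sv$ with $0\le s\le1$. Scale $y'$ so that $\psi_{y'}(u)=1$.

Then $y'$, with its exact numerator and denominator, is feasible for LP$(u,v)$ with $\theta'=\min\{1,\psi_{y'}(v)\}$. The computed row $y$ of this program therefore satisfies $\psi_y(u)\ge1$ and $\psi_y(v)\ge\theta'$. Since $\psi_y$ is also affine on the piece,
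$$\psi_y(t)\ge(1-s)+s\theta'=\min\{1,\psi_{y'}(t)\}>0.\qquad∎$$

Because this optimality is by inclusion, it persists through later steps.

**Corollary 3.3.** *Fix $\boldsymbol A$, $F$, $M$, an initial box, and a sequence of coordinates. At each step, replace the current coordinate by the interval hull of the result. Then every box produced with Algorithm 3.1 is contained in the corresponding box produced with any other rows, however many are used per step.*

*Proof of Corollary 3.3.* For fixed $y$, shrinking the box can only shrink $x_i^\dagger(y)$. Apply Theorem 3.2 inductively. ∎

We can also describe $x_i^*$ without reference to preconditioners. This connects Algorithm 3.1 with the direct methods of [2] and [10].

**Theorem 3.4.** *Let $S_j=\{za:\ z\in\boldsymbol x_j-m_j,\ a\in\boldsymbol A_j\}$. A point $x\in\boldsymbol x_i$ belongs to $x_i^*$ if and only if*
$$0\in F+(x-m_i)\boldsymbol A_i+\sum_{j\ne i}\operatorname{conv}S_j. \tag{3.1}$$
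*Suppose that, for each $j\neq i$, either $\boldsymbol A_j$ is a point vector or $m_j$ is not interior to $\boldsymbol x_j$. Then $x_i^*$ is exactly the projection of $\Sigma$ on coordinate $i$.*

*Proof of Theorem 3.4.* The set in (3.1) is compact and convex. By separation, it contains $0$ if and only if its image under every row $y$ does. That image is $\boldsymbol N(y)-(m_i-x)\boldsymbol D(y)$, so Theorem 3.2 gives the first assertion.

If $\boldsymbol A_j$ is a point vector, then $S_j$ is a segment. If $z$ and $z'$ have the same sign, a convex combination of $za$ and $z'a'$ equals the same combination of $z$ and $z'$, multiplied by some convex combination of $a$ and $a'$. Thus $S_j$ is convex under either hypothesis. Condition (3.1) then says that (1.1) has a solution in $\boldsymbol X$ with $x_i=x$. ∎

## 4. *The Single-Row C-Preconditioner.*

We now turn to (1.2). Assume throughout this section that some entry of $\boldsymbol A_i$ excludes zero, which is equivalent to the existence of a C-row. Let $W^*$ be the infimum of $W$ over C-rows.

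Let $P$ be the set of $(\omega,\rho,d)$ for which there is an admissible $(y,p,q,1,d)$ with
$$\omega\ge q-p,\qquad \rho\ge\max\{p,-q,0\}.$$
We call $y$ a *witness* for the point. By Lemma 2.2, $P$ is a polyhedron, and a linear program over $P$ also returns a witness. Define
$$\Phi(\omega,\rho,d)=\omega+\rho(1-1/d).$$

**Lemma 4.1.** *Every witness satisfies $W(y)\le\Phi(\omega,\rho,d)$. Moreover, $W^*=\min_P\Phi$, and this minimum is attained in the convex hull of the vertices of $P$.*

*Proof of Lemma 4.1.* The inequality follows from Lemma 2.3(i). Any C-row can be scaled so that $c(y)=1$. Its *exact point*, obtained by taking equality in all the defining inclusions and inequalities, has $\Phi=W(y)$.

Since $P\subseteq[0,\infty)^2\times[1,\infty)$, every point of $P$ is coordinatewise at least some convex combination of vertices. The function $\Phi$ is continuous and nondecreasing in each coordinate, and the last assertion follows. ∎

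The next lemma is a homogeneous form of the construction in [16].

**Lemma 4.2.** *Let $d>0$ and let $\kappa\ge1$ be an integer. Consider the linear constraints*
$$v_1\ge|a|,\qquad v_{l+1}\ge|v_l-2^{-l}d|\quad(1\le l\le\kappa),\qquad v_{\kappa+1}\le2^{-\kappa}d, \tag{4.1}$$
*and put $H=\sum_{l=1}^{\kappa}(2^{1-l}v_l-4^{-l}d)+2^{-\kappa}v_{\kappa+1}$. Then (4.1) implies $H\ge a^2/d$. If $|a|\le d$, then (4.1) has a solution with $H\le a^2/d+2^{-\kappa}|a|$.*

*Proof of Lemma 4.2.* Telescoping gives
$$dH-v_1^2=\sum_{l=1}^{\kappa}\big[v_{l+1}^2-(v_l-2^{-l}d)^2\big]+v_{\kappa+1}\big(2^{-\kappa}d-v_{\kappa+1}\big).$$
Every term on the right is nonnegative, which proves the first claim.

For the second, set each $v_l$ equal to its lower bound. By induction $v_l\le2^{1-l}d$, so (4.1) holds, and the sum above vanishes. As a function of $a$, the number $v_{\kappa+1}$ is 1-Lipschitz and equals $2^{-\kappa}d$ at $a=0$. Hence the last term is at most $2^{-\kappa}d\,|a|$. ∎

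**Lemma 4.3.** *Given $U>0$, $0<\Lambda\le1$ and an integer $K\ge2$, one can write down $K$ linear programs, each with $O(n+\log K)$ variables and constraints, with the following property. For every $(\omega,\rho,d)\in P$ with $\rho\le U$ and $1-1/d\le\Lambda$, one of them returns a row $y$ with*
$$W(y)\le\Phi(\omega,\rho,d)+\frac{5\,U\Lambda}{4K^2}.$$

*Proof of Lemma 4.3.* Introduce the affine expressions
$$\alpha=\rho/U,\qquad \beta=d-(d-1)/\Lambda,\qquad a=\alpha-\beta .$$
Then $\Phi=\omega+U\Lambda(\alpha-\alpha\beta/d)$. Take $\kappa=\lceil2\log_2K\rceil$. For $j=0,\dots,K-1$, put $s_j=j(j+1)/K^2$ and minimize
$$C_j=\omega+U\Lambda\big[\alpha+H/4+s_j^2d-s_j(\alpha+\beta)\big]$$
over $P$, subject to (4.1). With $s=(\alpha+\beta)/(2d)$, completing the square gives
$$C_j-\Phi=U\Lambda\Big[\tfrac14\big(H-a^2/d\big)+d\,(s_j-s)^2\Big]. \tag{4.2}$$
Thus $C_j\ge\Phi\ge W(y)\ge0$ at every feasible point.

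At the point in the statement, we have $\alpha,\beta\in[0,1]$. Hence $|a|\le1\le d$ and $0\le s\le1/d$. By Lemma 4.2, this point extends to a feasible point with $H-a^2/d\le K^{-2}$.

Put $z=K\sqrt s$, and choose $j\le K-1$ with $j\le z\le j+1$. Then $z(z-1)\le j(j+1)\le z(z+1)$, so
$$d\,(s_j-s)^2\le d\,z^2/K^4=ds/K^2\le K^{-2}.$$
Substituting both estimates in (4.2) bounds the optimal value of program $j$ as required. ∎

It remains to choose $U$ and $\Lambda$ so that their product is comparable to $W^*$.

**Theorem 4.4.** *Suppose that a C-row exists. Let $0<\varepsilon\le1$ and $K=\lceil3/\sqrt\varepsilon\,\rceil$.*

*(i) If $\Sigma\ne\emptyset$, then at most $K+3$ linear programs, each with $O(n+\log K)$ variables and constraints, give a C-row with $W(y)\le(1+\varepsilon)W^*$.*

*(ii) For arbitrary rational data of bit length $L$, such a row can be computed in time $K\cdot\operatorname{poly}(L,\log K)$.*

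*In both cases, the computed row is exactly optimal if some optimal row has $0\in\boldsymbol N(y)$.*

*Proof of Theorem 4.4.* (i) The first program computes
$$\tau=\min\ \max\{q,-p\}\quad\text{over admissible }(y,p,q,1,d).$$
By Lemma 2.1(iii), all the quotients $[p,q]/[1,d]$ of such tuples contain a common point $t_0$. Lemma 2.3(i) therefore shows that each of these tuples satisfies
$$\max\{p,-q,0\}/d\le|t_0|\le\tau. \tag{4.3}$$
Let $(\omega^*,\rho^*,d^*)$ be the exact point of an optimal row. By Lemma 2.3(i) and (4.3),
$$\tau\le\omega^*+\rho^*=W^*+\rho^*/d^*\le W^*+\tau. \tag{4.4}$$

The second program minimizes $\omega+\rho$ over $P$. Its witness has width at most $\omega^*+\rho^*$. This is at most $3W^*$ if $\tau\le2W^*$.

The third program minimizes $\omega+\tau(d-1)$ over $P$. By (4.3) and Lemma 2.3(i), this objective bounds the width of the witness. If $\tau>2W^*$, then (4.4) gives $\rho^*/d^*\ge\tau/2$, so the optimal value is at most
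$$\omega^*+2\rho^*(1-1/d^*)\le2W^*.$$

Consequently, the smaller width $\bar w$ of these two witnesses satisfies $W^*\le\bar w\le3W^*$. If $\bar w=0$, we stop. Otherwise, put
$$U=\tau+\bar w,\qquad \Lambda=\bar w/\max\{\tau,\bar w\}.$$
By (4.4), we have $\rho^*\le U$ and
$$\tau(1-1/d^*)\le(\omega^*+\rho^*)(1-1/d^*)\le W^*\le\bar w .$$
Hence $1-1/d^*\le\Lambda$. Also $U\Lambda\le2\bar w\le6W^*$. The $K$ programs of Lemma 4.3 now give a row of width at most
$$\big(1+7.5/K^2\big)W^*\le(1+\varepsilon)W^*.$$
We return the best row found.

(ii) First minimize $\omega+\rho$ and $\omega+d-1$ over $P$. If $W^*=0$, one of these minima is zero, and its witness is optimal. Suppose that $W^*>0$.

Each vertex of $P$ is the projection of a face of the rational polyhedron that defines $P$. Every nonempty face of that polyhedron contains a point of bit length polynomial in $L$ [14, Chapter 10]. Thus there is a computable integer $\sigma=\operatorname{poly}(L)$ such that, at every vertex, each of $\omega$, $\rho$ and $d-1$ is zero or lies in $[2^{-\sigma},2^\sigma]$. Since $\Phi>0$ at every vertex, $\Phi\ge2^{-2\sigma-1}$ there.

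By Lemma 4.1 and Carathéodory's theorem, some minimizer $(\omega^*,\rho^*,d^*)$ is a convex combination of at most four vertices. In particular, $\rho^*\le2^\sigma$. One of these vertices has weight at least $1/4$. Dividing $\omega$, $\rho$ and $d-1$ by 4 divides $\Phi$ by at most 16, so
$$W^*\ge\mu:=2^{-2\sigma-5}.$$

Let $U$ be the least power of two that is at least $\max\{\rho^*,\mu\}$. Let $\Lambda$ be the least power of two that is at least $\max\{1-1/d^*,2^{-\sigma}\mu\}$. The product of these two maxima is at most $W^*$, so $U\Lambda\le4W^*$.

There are only $O(\sigma^2)$ pairs of powers of two in $[\mu,2^\sigma]\times[2^{-\sigma}\mu,1]$. We apply Lemma 4.3 to all of them, ignoring infeasible programs. The best row has width at most $(1+5/K^2)W^*$, and each program is solvable in time polynomial in $L$ and $\log K$.

Finally, suppose that an optimal row has $0\in\boldsymbol N(y)$. Its exact point has $\rho=0$ and $\omega=W^*$. The program minimizing $\omega+\rho$, which is solved in both (i) and (ii), then returns an optimal row. ∎

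## 5. *The Difficulty of Using Fewer Rows.*

We reduce from 3-SAT. Take a formula in $\nu\ge3$ variables, with three distinct variables in each clause. For $\xi\in\mathbb R^\nu$, put
$$\chi=\chi(\xi)=\sum_{s=1}^\nu4^{-s}\xi_s .$$
Let $f_1,\dots,f_{J-1}$ be the following affine functions of $\xi$:

(a) $4^{-r-s}(\xi_r+\xi_s-1)$, for $r<s$;

(b) for each clause, 1 minus the sum of its literals, where a literal has value $\xi_s$ or $1-\xi_s$;

(c) $-b\xi_s$ and $b(\xi_s-1)$, for each $s$.

Here $b\ge2J$ is an integer, so $b\ge14$. Define
$$G(\xi)=\sum_s16^{-s}\xi_s+2\sum_{j<J}\max\{f_j(\xi),0\}.$$

**Lemma 5.1.** *For all $\xi\in\mathbb R^\nu$, we have $G(\xi)\ge\min\{\chi^2,b^2\}$, with equality if and only if $\xi$ is a satisfying 0–1 vector. Also, $G(\xi)\ge4b(|\chi|-1/3)$.*

*Proof of Lemma 5.1.* On the cube $[0,1]^\nu$, we have $0\le\chi\le1/3$ and
$$\xi_r\xi_s-\max\{\xi_r+\xi_s-1,0\}=\min\{\xi_r\xi_s,\ (1-\xi_r)(1-\xi_s)\}\le\xi_r(1-\xi_r).$$
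The inequality follows by averaging the two terms with weights $1-\xi_r$ and $\xi_r$. Since $2\sum_{s>r}4^{-r-s}\le\frac23\,16^{-r}$, expanding $\chi^2$ gives
$$G-\chi^2\ \ge\ \tfrac13\sum_r16^{-r}\xi_r(1-\xi_r)+2\sum_{\text{(b)}}\max\{f_j,0\},$$
with equality at 0–1 vectors. This proves the first assertion on the cube.

For general $\xi$, let $\hat\xi$ be the nearest point of the cube, and put $\Delta=\|\xi-\hat\xi\|_1$. The functions (c) contribute $2b\Delta$ to $G$. The rest of $G$ has Lipschitz constant at most $2J\le b$ in the 1-norm. Hence
$$G(\xi)\ge G(\hat\xi)+b\Delta .$$
On the other hand, $|\chi(\xi)-\chi(\hat\xi)|\le\Delta/4$, so $\min\{\chi^2,b^2\}$ changes by at most $b\Delta/2$ between the two points. Both assertions follow. ∎

We next realize $G$ in a numerator. Number the rows and columns $0,1,\dots,\nu+J$, and take $i=0$ and $M=0$. Write $y=(y_0,\xi,\zeta)$, with $\zeta\in\mathbb R^J$. Column $0$, the interval $\boldsymbol x_0$, and $F$ will be specified later.

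For a parameter $\lambda\in\{0,2b\}$, put
$$f_J(\xi)=b^2-\lambda\chi+\sum_s16^{-s}\xi_s+\sum_{j<J}f_j(\xi)-2b\sum_s\xi_s .$$
Write $f_j=f_{0j}+\sum_sf_{sj}\xi_s$ for $1\le j\le J$, and let
$$\gamma=\Big(b+b\sum_{s=0}^{\nu}\sum_{j=1}^{J}|f_{sj}|\Big)^{-1}.$$
The remaining columns are as follows.

- For $1\le s\le\nu$, column $s$ is the unit vector $e_s$, and $\boldsymbol x_s=[-2b,2b]$.
- For $1\le j\le J$, column $\nu+j$ has $-\gamma f_{sj}$ in rows $s=0,\dots,\nu$, has $[1-\gamma,1+\gamma]$ on the diagonal, and is zero elsewhere. We take $\boldsymbol x_{\nu+j}=[-\gamma^{-2},\gamma^{-2}]$.

**Lemma 5.2.** *These columns contribute an interval $[-R(y),R(y)]$ to $\boldsymbol N(y)$, where $R(y)\ge8b|\chi|$. If $y_0=1$, then*
$$R(y)\ge b^2-\lambda\chi+G(\xi),$$
*with equality when $\xi\in[0,1]^\nu$ and $\zeta_j=\gamma f_j(\xi)$ for all $j$.*

*Proof of Lemma 5.2.* The first $\nu$ columns contribute $2b\|\xi\|_1\ge8b|\chi|$ to $R$. If $y_0=1$, column $\nu+j$ contributes
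$$\gamma^{-2}\big(|\zeta_j-\gamma f_j|+\gamma|\zeta_j|\big)\ge|f_j|,$$
with equality at $\zeta_j=\gamma f_j$. Since $f+|f|=2\max\{f,0\}$,
$$R\ge2b\sum_s\xi_s+\sum_{j<J}|f_j|+f_J=b^2-\lambda\chi+G .$$
On the cube, $\xi\ge0$ and $f_J\ge b^2-b-(J-1)b-2\nu b\ge0$, because $J>2\nu$. This gives the equality case. ∎

**Theorem 5.3.** *It is NP-hard to decide whether some C-row has width at most a given rational number. For each fixed $\delta_0>0$, this remains true when $M$ is the midpoint of $\boldsymbol X$, every $A\in\boldsymbol A$ satisfies $\|A-I\|_\infty\le\delta_0$, and all solutions of (1.1) lie in the interior of $\boldsymbol X$.*

*Proof of Theorem 5.3.* Take $b=\max\{2J,\lceil2/\delta_0\rceil\}$, $\lambda=2b$, and $\boldsymbol x_0=[-4b^2,4b^2]$. Let the nonzero entries of column $0$ and of $F$ be
$$\boldsymbol A_{0,0}=1,\qquad \boldsymbol A_{s,0}=\frac{4^{-s}}{b}[-1,1],\qquad F_0=2b^2,\qquad F_s=-2b\,4^{-s}\qquad(1\le s\le\nu).$$
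The data have polynomial length, and $\|A-I\|_\infty\le2/b$. Every solution of (1.1) has $x_{\nu+j}=0$, $x_0=-2b^2$ and $0\le x_s\le b$. Thus the stated restrictions hold.

A C-row has $y_0\ne0$, so we may take $y_0=1$. Then $\boldsymbol D(y)=[1-\delta,1+\delta]$ and $\boldsymbol N(y)=[h-R,h+R]$, where
$$|\chi|/b\le\delta=\sum_s4^{-s}|\xi_s|/b<1,\qquad h=2b(b-\chi).$$
Lemmas 2.3(ii) and 5.2 give
$$(1-\delta^2)\big(W(y)/2-b^2\big)=R+\delta\max\{|h|,R\}+b^2\delta^2-b^2\ \ge\ G(\xi)+\varphi(\chi), \tag{5.1}$$
where $\varphi(\chi)=2|\chi|\,|b-\chi|+\chi^2-2b\chi$.

The function $\varphi$ is nonnegative for $\chi\le0$, equals $-\chi^2$ on $[0,b]$, and is at least $-b^2$ for $\chi\ge b$. Thus $\varphi\ge-\min\{\chi^2,b^2\}$. If the formula is unsatisfiable, Lemma 5.1 shows that $W(y)>2b^2$ for every C-row.

If $\xi$ is a satisfying 0–1 vector, take $\zeta_j=\gamma f_j(\xi)$. Then $\delta=\chi/b$ and $R=(b-\chi)^2\le h$. Equality holds in (5.1), and its right side is zero. Hence $W(y)=2b^2$. ∎

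We now allow arbitrary rows, and measure a step by the total length of what remains.

**Theorem 5.4.** *Fix $k\geq1$. Given rational data and a rational bound, consider deciding whether there are rows $y^1,\dots,y^k$ for which $\bigcap_lx_i^\dagger(y^l)$ has total length at most that bound. This problem is solvable in polynomial time if $k\ge4$. It is NP-hard if $k\le3$, even when $M$ is the midpoint of $\boldsymbol X$.*

*Proof of Theorem 5.4.* The case $k\ge4$ follows from Theorem 3.2.

For $k\le3$, take $b=2J$, $\lambda=0$ and $\boldsymbol x_0=[-24,24]$. Let the nonzero entries of column $0$ and of $F$ be
$$\boldsymbol A_{0,0}=[-1,1],\qquad \boldsymbol A_{s,0}=4^{-s}/2\quad(1\le s\le\nu),\qquad F_0=b^2+4.$$
Append the first $k-1$ of the equations
$$16+x_0+x'=0,\qquad -16+x_0+x''=0,$$
each with its new variable ranging over $[-24,24]$. Let $\eta_1$ and $\eta_2$ be the corresponding entries of $y$, taken to be zero for absent equations. Then $\boldsymbol D(y)$ has midpoint $\chi/2+\eta_1+\eta_2$ and radius $|y_0|$. Moreover, $\psi_y=\pi_0+\pi_1+\pi_2$, where
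$$\begin{aligned}
\pi_0(t)&=(b^2+4)y_0-R(y)-t\chi/2-|t|\,|y_0|,\\
\pi_1(t)&=(16-t)\eta_1-24|\eta_1|,\\
\pi_2(t)&=(-16-t)\eta_2-24|\eta_2| .
\end{aligned}$$

Divide the range of $t$ into three zones of length 16:
$$I_0=[-8,8],\qquad I_1=[-24,-8),\qquad I_2=(8,24].$$
Within this range, $\pi_1$ can be positive only on $I_1$, and $\pi_2$ only on $I_2$.

We next locate the positive values of $\pi_0$ for $|t|\le24$. If $y_0\le0$, then $\pi_0\le-8b|\chi|+12|\chi|\le0$. If $y_0>0$, scale so that $y_0=1$. Lemma 5.2 gives
$$\pi_0(t)\le4-G(\xi)-t\chi/2-|t|.$$
If $|\chi|\ge1$, this is negative, since $G\ge8b|\chi|/3$ by Lemma 5.1. If $|\chi|<1$, we write the bound as
$$\pi_0(t)\le\big(4-\chi^2-t\chi/2-|t|\big)-\big(G(\xi)-\chi^2\big). \tag{5.2}$$
The first bracket is positive exactly on $(-4-2\chi,\ 4-2\chi)$. This interval has length 8 and lies within $(-6,6)$. The second bracket is nonnegative, and it is positive if the formula is unsatisfiable.

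At most one of $y$ and $-y$ has $y_0>0$. Lemma 2.1(i) therefore gives three facts:

- No row removes $-8$ or $8$.
- Points can be removed only from $I_0,\dots,I_{k-1}$.
- If the formula is unsatisfiable, every row removes length less than 8 from $I_0$.

Furthermore, each row removes points from at most one zone. If $0\in\boldsymbol D(y)$, this follows from Lemma 2.1(ii), since $\pm8$ are retained. If $y$ is a C-row, then $Q(y)$ is an interval containing $I_0$, and (2.1) gives
$$W(y)\ge\frac{2R(y)+48(|\eta_1|+|\eta_2|)}{|\chi|/2+|\eta_1|+|\eta_2|}\ge48 .$$
Such an interval cannot omit points of both $I_1$ and $I_2$.

Suppose that the formula is unsatisfiable, and take any $k$ rows. If one of $I_0,\dots,I_{k-1}$ is untouched, the removed length is at most $16(k-1)$. Otherwise, each of these zones is affected by exactly one row. In both cases, the removed length is less than $16(k-1)+8$.

Suppose instead that $\xi$ is a satisfying 0–1 vector. The row with $y_0=1$, $\zeta_j=\gamma f_j(\xi)$ and $\eta_1=\eta_2=0$ gives equality in (5.2), so it removes length 8 from $I_0$. The unit rows of the $k-1$ appended equations remove their entire zones.

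Hence a remaining length of at most $56-16k$ is attainable if and only if the formula is satisfiable. ∎

## 6. *Some Examples.*

In both examples, $i=1$ and $M=0$ is the midpoint of the box.

*Problem 1. Minimizing the numerator width can lose an unbounded factor.*

$$\boldsymbol A=\begin{bmatrix}[1,3]&0\\1&1\end{bmatrix},\qquad F=\begin{bmatrix}6\\3\end{bmatrix},\qquad \boldsymbol X=\begin{bmatrix}[-8,8]\\ [-r,r]\end{bmatrix},\qquad r>0 .$$

Every matrix in $\boldsymbol A$ is nonsingular, and $(-3,0)\in\Sigma$. Up to scaling, the C-rows are $(\theta/2,1-\theta)$ with $|\theta|<2$. Their numerators are $3\pm r|1-\theta|$, and their denominators are $1\pm|\theta|/2$.

The linear program of [7] and the inverse midpoint preconditioner both select $\theta=1$, which gives width 4. The choice $\theta=0$ gives width $2r$. The ratio is unbounded as $r\to0$.

For $r=2$, Lemma 2.3(ii) gives $W=(4-\theta)/(1-\theta^2/4)$ on $[0,1]$, and $W>4$ elsewhere. The minimum is $W^*=2+\sqrt3$, attained at $\theta=4-2\sqrt3$. Thus no rational row is optimal, so a method that returns rational rows cannot dispense with $\varepsilon$ in Theorem 4.4. By Theorem 3.4, Algorithm 3.1 returns $[-5,-2]$, of width $3<W^*$.

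*Problem 2. Four rows are necessary.*

$$\boldsymbol A=\begin{bmatrix}[-1,2]&0&0&0\\ [-2,1]&0&0&0\\1&0&1&0\\1&0&0&1\end{bmatrix},\qquad F=\begin{bmatrix}2\\2\\1\\-1\end{bmatrix},\qquad \boldsymbol X=[-4,4]^4 .$$

Theorem 3.4 gives $x_1^*=[-3,-2]\cup[2,3]$. Every C-row retains $[-3,3]$ and has width at least 8, by (2.1). It can therefore trim only one end of $[-4,4]$. By Lemma 2.1(ii), every other row removes points only from $(-2,2)$. Hence two C-rows are needed for the ends.

Suppose that one further row removed all of $(-2,2)$, and choose its sign so that $p>0$. Then $\psi_y(\pm2)\ge0$, so
$$p\ge d-c=3(|y_1|+|y_2|).$$
But $0<p\le2(|y_1|+|y_2|)$, a contradiction. The gap therefore needs two more rows.

## 7. *Summary, Conclusions, and Future Work.*

Four linear programs achieve everything that preconditioning can achieve in one interval Gauss–Seidel step, with no assumption on the matrix, the numerator, or the point $M$. Four is the least number of rows that always suffices. Unless P = NP, it is also the least number for which an optimal choice can always be found in polynomial time.

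The minimal-width problem for one contracting row is NP-hard, but it can be approximated to any relative accuracy. When the box contains a solution of (1.1), the number of linear programs depends on that accuracy alone.

Our optimality statements assume exact arithmetic. By Lemma 2.1(iii), inexactly computed rows still give valid enclosures if the step itself is rounded outward. We have not tested these methods within a bisection code. Whether their stronger contraction repays the cost of the linear programs remains a question for experiment.

## Bibliography

1. Beach, B., Hildebrand, R., and Huchette, J. Compact mixed-integer programming formulations in quadratic optimization, arXiv:2011.08823.

2. Beaumont, O. Solving interval linear systems with linear programming techniques, *Linear Algebra Appl. 281* (1998), 293–309.

3. Ben-Tal, A., and Nemirovski, A. On polyhedral approximations of the second-order cone, *Math. Oper. Res. 26* (2001), 193–205.

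4. Depetrini, D., and Locatelli, M. Approximation of linear fractional-multiplicative problems, *Math. Program. 128* (2011), 437–443.

5. Hansen, E. R., and Sengupta, S. Bounding solutions of systems of equations using interval analysis, *BIT 21* (1981), 203–211.

6. Hladík, M. Optimal preconditioning for the interval parametric Gauss–Seidel method, in *Scientific Computing, Computer Arithmetic, and Validated Numerics (SCAN 2014)*, Lecture Notes in Computer Science, Springer, 2016, 116–125.

7. Kearfott, R. B. Preconditioners for the interval Gauss–Seidel method, *SIAM J. Numer. Anal. 27* (1990), 804–822.

8. Kearfott, R. B. *Rigorous Global Search: Continuous Problems*, Kluwer, Dordrecht, 1996.

9. Kearfott, R. B., Hu, C., and Novoa, M. A review of preconditioners for the interval Gauss–Seidel method, *Interval Computations 1* (1991), 59–85.

10. Lin, Y., and Stadtherr, M. A. LP strategy for the interval-Newton method in deterministic global optimization, *Ind. Eng. Chem. Res. 43* (2004), 3741–3749.

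11. Matsui, T. NP-hardness of linear multiplicative programming and related problems, *J. Global Optim. 9* (1996), 113–119.

12. Mittal, S., and Schulz, A. S. An FPTAS for optimizing a class of low-rank functions over a polytope, *Math. Program. 141* (2013), 103–120.

13. Pardalos, P. M., and Vavasis, S. A. Quadratic programming with one negative eigenvalue is NP-hard, *J. Global Optim. 1* (1991), 15–22.

14. Schrijver, A. *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

15. Vavasis, S. A. Approximation algorithms for indefinite quadratic programming, *Math. Program. 57* (1992), 279–311.

16. Yarotsky, D. Error bounds for approximations with deep ReLU networks, *Neural Networks 94* (2017), 103–114.
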